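# How Does the Step-Size Ratio of Gradient Descent Ascent Determine the Order of Play?

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of local minimax points contains two ratios. In the definition, the follower answers a deviation of size $\delta$ by a move of size $h(\delta)$. In gradient descent ascent (GDA), the follower's step size is $\gamma$ times the leader's. Existing results connect the definition to the algorithm for sufficiently large $\gamma$. At a given $\gamma$, GDA can have stable points that are neither local minimax nor local maximin.

We show that the two ratios are tied by $h(\delta)=\sqrt\gamma\,\delta$. Call a stationary point a *$\theta$-equilibrium* if the max-player can cancel the gain from any deviation by a $\theta$-Lipschitz response, and the min-player can do so by a $(1/\theta)$-Lipschitz response. For every $\gamma$, the strict linearly stable points of GDA are exactly the strict local $\sqrt\gamma$-equilibria with linear responses that are adjoint to each other. Dropping adjointness gives exactly the stable points of multi-step extragradient methods. A nonlinear version covers degenerate points and cycles that have a convex Lyapunov function, and shows that weak Minty solutions are global equilibria. Finally, on compact convex domains, the game of repeated local moves with speed ratio $\theta$ always has a value in pure strategies. Up to degenerate cases, this value reaches the minimax value at a finite $\theta$ exactly when a global minimax point is also local minimax.

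## 1 Introduction

In a zero-sum game with a nonconvex-nonconcave payoff $f(x,y)$, the solution depends on who moves first. Jin, Netrapalli and Jordan (2020) built this order into their notion of a *local minimax point*. The min-player deviates by at most $\delta$, and the max-player then responds within a radius $h(\delta)$, where $h$ is any function tending to zero. They also studied $\gamma$-GDA, in which the max-player's step size is $\gamma$ times the min-player's. As $\gamma\to\infty$, its stable points become the strict local minimax points, apart from points where $\nabla^2_{yy}f$ is singular.

An actual run uses a finite $\gamma$, and there the picture appears to break down. For every $\gamma$, Jin et al. (2020, Proposition 27) exhibit a stable point that solves neither order of play. Each player could gain there by moving while the other stands still. Such points are commonly regarded as artifacts of the algorithm.

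Yet $h(\delta)/\delta$ and $\gamma$ both measure how much more mobile one player is than the other. This suggests asking:

> **How is the response radius $h$ related to the step-size ratio $\gamma$, and what order of play does a finite ratio represent?**

We find that every strict linearly stable point of $\gamma$-GDA satisfies the leader's inequality in the definition of local minimax, with $h(\delta)=\sqrt\gamma\,\delta$. It also satisfies the mirror inequality with radius $\delta/\sqrt\gamma$. Both players are therefore partly followers. The point is an equilibrium of a game in which the max-player moves $\sqrt\gamma$ times as fast as the min-player. Minimax and maximin are the two ends of this family of games.

### 1.1 Our contributions

- We define local $\theta$-equilibria and characterize the strict ones by a spectral condition (Section 3.1).
- We give an exact game-theoretic description of the strict linearly stable points of $\gamma$-GDA. It holds for every $\gamma$, in every dimension, with no assumption on $\nabla^2_{yy}f$. We also cover extragradient, optimistic and momentum methods (Section 3.2).
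- We prove a nonlinear theorem that needs no Hessian. It shows that weak Minty solutions are global equilibria, up to a sharp threshold on the weak Minty parameter (Section 3.3).
- We prove a minimax theorem for repeated local moves, and show that local minimaxity decides whether a finite speed advantage is worth as much as moving second (Section 4).

### 1.2 Related work

**Local minimax points and GDA.** Daskalakis and Panageas (2018) and Mazumdar et al. (2019) study stable points of GDA that are not local Nash equilibria. Fiez and Ratliff (2021) sharpen the limit theorem of Jin et al. by constructing a finite threshold on $\gamma$, which depends on the point. Chae et al. (2024) treat some singular Hessians using two-timescale extragradient. Ma et al. (2023) study *calm* local minimax points, for which $h(\delta)=O(\delta)$. Hu and Simchi-Levi (2026) and Chen et al. (2026) design new algorithms whose limits are local minimax. These works increase $\gamma$ or change the algorithm. We keep both fixed and identify what is being solved.

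**Two-sided responses.** Two earlier works are closest to ours. Zhang et al. (2022) define *local robust points*, at which each player anticipates a local response by the other. Their two radii are unrelated to each other and to the step sizes, and they prove an equivalence with the stability of optimistic gradient descent for one-dimensional quadratic games. Schäfer et al. (2020) argue, through a scalar example and experiments, that non-Nash stable points are sustained by the threat of counterattack. Theorem 5 proves this in general and determines the size of the counterattack. Related ideas include conjectural variations (Bresnahan, 1981), proximal equilibria (Farnia and Ozdaglar, 2020) and the saddle envelope (Grimmer et al., 2023).

**Weak Minty solutions.** Diakonikolas et al. (2021) introduced the weak Minty condition as a way to find stationary points efficiently. Alacaoglu et al. (2024) give algorithms for the parameter range of Corollary 11. Our result says what these stationary points guarantee to the players.

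**Matrix theory and differential games.** The square-root step in Theorem 3 is related to the factorizations of Ballantine and Johnson (1975). Theorem 5 uses a Lyapunov matrix compatible with a signature matrix, an idea from the theory of reciprocal systems (Willems, 1972). Theorem 10 adapts Hadamard's graph transform. Long-run values of games with bounded speeds have been studied on tori, where they can depend on the starting point (Alvarez and Bardi, 2010; Cardaliaguet, 2010). Section 4 concerns convex domains.

## 2 Preliminaries

**Notation.** We write $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}=\mathbb R^d$. The min-player chooses $x$ and the max-player chooses $y$. Norms are Euclidean for vectors and spectral for matrices. A point is *stationary* if $\nabla f$ vanishes there. A map $m:\mathbb R^d\to\mathbb R^d$ is *monotone* if $\langle m(z)-m(z'),z-z'\rangle\ge0$ for all $z,z'$.

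### 2.1 Sequential games

**Definition 1** (Jin et al., 2020). A point $z^\star=(x^\star,y^\star)$ is a **local minimax point** if there is a function $h$, with $h(\delta)\to0$ as $\delta\to0$, such that for all small $\delta$ and all $\|x-x^\star\|\le\delta$, $\|y-y^\star\|\le\delta$,
$$f(x^\star,y)\le f(z^\star)\le\max_{\|y'-y^\star\|\le h(\delta)}f(x,y').\tag{1}$$

At a stationary point, write $A=\nabla^2_{xx}f$, $B=\nabla^2_{yy}f$ and $C=\nabla^2_{xy}f$. The point is a *strict local minimax point* if $B\prec0$ and $A-CB^{-1}C^\top\succ0$. Exchanging the players defines *strict local maximin points*. It is a *strict local Nash equilibrium* if $A\succ0$ and $B\prec0$.

### 2.2 Dynamical systems

The $\gamma$-GDA flow is $\dot z=G_\gamma(z)$. Its vector field and its Jacobian at a stationary point are
$$G_\gamma=\begin{pmatrix}-\gamma^{-1}\nabla_xf\\ \nabla_yf\end{pmatrix},\qquad J_\gamma=\begin{pmatrix}-A/\gamma&-C/\gamma\\ C^\top&B\end{pmatrix}.$$
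The point is *strict linearly stable* for the flow if all eigenvalues of $J_\gamma$ have negative real part. For a discrete method, the term means that the Jacobian of the update has spectral radius less than one. Stability for the flow is equivalent to stability for $z\mapsto z+\eta G_\gamma(z)$ with some $\eta>0$.

## 3 Main Results

We first define the equilibrium notion, then relate it to gradient methods, and finally remove the reliance on Hessians. In Sections 3.1 and 3.2, $f$ is $C^2$ and $z^\star$ is a stationary point. All proofs are in the appendices.

### 3.1 Local $\theta$-equilibria

**Definition 2.** Let $\theta>0$. A **pair of $\theta$-responses** through $z^\star$ consists of a $\theta$-Lipschitz map $\rho:\mathbb R^{d_1}\to\mathbb R^{d_2}$ and a $(1/\theta)$-Lipschitz map $\sigma:\mathbb R^{d_2}\to\mathbb R^{d_1}$, with $\rho(x^\star)=y^\star$ and $\sigma(y^\star)=x^\star$. A stationary point $z^\star$ is a **local $\theta$-equilibrium** if some such pair satisfies
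$$f(\sigma(y),y)\le f(z^\star)\le f(x,\rho(x))\tag{2}$$
for all $(x,y)$ near $z^\star$. It is **global** if (2) holds for all $(x,y)$. It is **strict** if, near $z^\star$, the two inequalities hold with margins $c\|y-y^\star\|^2$ and $c\|x-x^\star\|^2$ for some $c>0$.

The two Lipschitz constants are reciprocal because they describe a single speed ratio. If the players move at speeds $1$ and $\theta$, the max-player can maintain $y=\rho(x)$ against any motion of $x$, and the min-player can maintain $x=\sigma(y)$ against any motion of $y$. Each can therefore hold the payoff on their own side of $f(z^\star)$. As $\theta\to\infty$, the map $\sigma$ becomes constant and (2) takes the form of (1).

**Theorem 3** (Second-order characterization). *For every $\gamma>0$, the following are equivalent.*

1. *$z^\star$ is a strict local $\sqrt\gamma$-equilibrium.*
2. *$z^\star$ is a strict local $\sqrt\gamma$-equilibrium with affine responses.*
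3. *$J_\gamma$ has no eigenvalue in $[0,\infty)$.*

Thus an outward spiral of GDA is compatible with equilibrium. Only a real eigenvalue can obstruct it.

**Corollary 4.** *The set $\Theta$ of all $\theta$ for which $z^\star$ is a strict local $\theta$-equilibrium is an open interval, possibly empty. If $\Theta$ is unbounded, then $B\preceq0$. If $B$ is nonsingular, then $\Theta$ is unbounded exactly when $z^\star$ is a strict local minimax point. If $A$ is nonsingular, then $\Theta$ contains all small $\theta$ exactly when $z^\star$ is a strict local maximin point.*

The classical notions thus record whether this interval reaches one of the two ends of $(0,\infty)$.

### 3.2 Relation to the limit points of GDA

We call a pair of $\theta$-responses **adjoint** if, for a single matrix $R$ with $\|R\|<1$,
$$\rho(x)=y^\star+\theta R(x-x^\star),\qquad \sigma(y)=x^\star+\theta^{-1}R^\top(y-y^\star).$$

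**Theorem 5** (Stable points of $\gamma$-GDA). *For every $\gamma>0$, the following are equivalent.*

1. *$z^\star$ is a strict linearly stable point of the $\gamma$-GDA flow.*
2. *$z^\star$ is a strict local $\sqrt\gamma$-equilibrium with adjoint responses.*
3. *For some linear map $T$ preserving the form $\gamma\|x\|^2-\|y\|^2$, the origin is a strict local Nash equilibrium of $z\mapsto f(z^\star+Tz)$.*

The third statement explains why non-Nash stable points exist. GDA is unchanged by coordinate changes that preserve this form, although they mix the variables of the two players. Theorem 5 says that this symmetry accounts for all strict linearly stable points.

**Example 6.** For $\gamma=1$, the example of Jin et al. (2020, Proposition 27) is
$$f=x_1^2+2x_1y_1+\tfrac12y_1^2-\tfrac12x_2^2+2x_2y_2-y_2^2.$$
The origin is stable, but it is neither local minimax nor local maximin. With $R=\mathrm{diag}(-\frac12,\frac12)$,
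$$f(x,Rx)=\tfrac18x_1^2+\tfrac14x_2^2,\qquad f(R^\top y,y)=-\tfrac14y_1^2-\tfrac18y_2^2.$$

**Corollary 7.** *Every strict linearly stable point of $\gamma$-GDA satisfies the second inequality of (1) with $h(\delta)=\sqrt\gamma\,\delta$. It is therefore a local minimax point if and only if $y^\star$ is a local maximum of $f(x^\star,\cdot)$.*

This includes the degenerate points left unclassified by Jin et al. (2020, Theorem 28). The condition on $y^\star$ is automatic when $f$ is concave in $y$. It cannot be omitted in general, since the origin is stable for $x^2+xy+y^4$ at every $\gamma$.

No other speed ratio can replace $\sqrt\gamma$.

**Proposition 8.** *For every $\gamma$ and every $\theta\ne\sqrt\gamma$, some quadratic $f$ has a strict linearly stable point of $\gamma$-GDA that is not a local $\theta$-equilibrium. If $\theta<\sqrt\gamma$, it can be chosen to be a strict local minimax point at which (1) fails for $h(\delta)=\theta\delta$.*

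The equilibria without adjoint responses also have an algorithmic meaning. Given $\eta_1,\dots,\eta_k>0$, the *$k$-step $\gamma$-extragradient method* maps $z$ to $z^{(k)}$, where
$$z^{(0)}=z,\qquad z^{(j)}=z+\eta_jG_\gamma(z^{(j-1)}).$$
The case $k=1$ is GDA, and $k=2$ is extragradient. Optimistic GDA and momentum have the form
$$z_{n+1}=z_n+\eta G_\gamma(z_n)+\alpha\big(G_\gamma(z_n)-G_\gamma(z_{n-1})\big)+\beta(z_n-z_{n-1}),\qquad\eta>0.\tag{3}$$

**Theorem 9.** *The point $z^\star$ is a strict local $\sqrt\gamma$-equilibrium if and only if it is strict linearly stable for the $k$-step $\gamma$-extragradient method, for some $k$ and some positive step sizes. Every strict linearly stable point of (3) is also a strict local $\sqrt\gamma$-equilibrium.*

Here $k$ and the step sizes may depend on the point.

### 3.3 Degenerate points, cycles and weak Minty solutions

The next theorem constructs responses without linearizing the dynamics.

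**Theorem 10.** *Let $f$ be $C^1$. Let $m:\mathbb R^d\to\mathbb R^d$ be Lipschitz and monotone, with compact zero set $K$. Let $z^\star\in K$ satisfy $\langle m(z),z-z^\star\rangle>0$ for all $z\notin K$.*

1. *If $\langle m,G_\gamma\rangle\le0$ everywhere, then some pair of $\sqrt\gamma$-responses through $z^\star$ satisfies*
$$f(x,\rho(x))\ge\min_Kf,\qquad f(\sigma(y),y)\le\max_Kf\qquad\text{for all }x,y.$$
2. *If $K=\{z^\star\}$, the point $z^\star$ is stationary, and $\langle m,G_\gamma\rangle\le0$ near $z^\star$, then $z^\star$ is a local $\sqrt\gamma$-equilibrium.*

For example, let $V$ be a convex function with Lipschitz gradient and a nonempty compact set $K$ of minimizers. If $V$ is nonincreasing along $\gamma$-GDA, the theorem applies to $m=\nabla V$. When $K$ is a single stationary point, that point is a global equilibrium, whatever its Hessian. The set $K$ may also enclose limit cycles. The guarantees of the two players then differ by at most the oscillation of $f$ on $K$.

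Another choice of $m$ covers games on which GDA diverges.

**Corollary 11** (Weak Minty solutions). *Let $\nabla f$ be $\ell$-Lipschitz, and let the stationary point $z^\star$ satisfy*
$$\langle -G_1(z),z-z^\star\rangle\ge-\nu\|G_1(z)\|^2\qquad\text{for all }z.$$
*If $0\le\nu<1/\ell$, then $z^\star$ is a global $1$-equilibrium. For $\nu=1/\ell$, it need not be a local $\theta$-equilibrium for any $\theta$.*

## 4 The Game of Repeated Local Moves

Like local minimax points, $\theta$-equilibria need not exist. The game behind them, however, always has a value. In this section $\mathcal X$ and $\mathcal Y$ are compact convex sets of diameter at most $D$, and $f$ is $L$-Lipschitz on $\mathcal X\times\mathcal Y$.

From given starting points, the players trace a $1$-Lipschitz path $x(t)\in\mathcal X$ and a $\theta$-Lipschitz path $y(t)\in\mathcal Y$. A *strategy* maps the opponent's path to one's own with some delay $\tau>0$: one's path on $[0,t+\tau]$ depends only on the opponent's path on $[0,t]$. Two strategies determine a unique pair of paths. Neither player moves first, and neither randomizes.

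**Definition 12.** The max-player **secures** $c$ if, for every starting pair and every $\epsilon>0$, he has a strategy with
$$\liminf_{T\to\infty}\frac1T\int_0^Tf(x(t),y(t))\,dt\ge c-\epsilon$$
against every path. The min-player secures $c$ if she can likewise keep the $\limsup$ at most $c+\epsilon$.

Write $\phi(x)=\max_yf(x,y)$, $\overline v=\min_x\phi(x)$ and $\underline v=\max_y\min_xf(x,y)$.

**Theorem 13** (Minimax theorem). *For each $\theta>0$ there is a unique number $v(\theta)$ that both players secure. The function $v$ is continuous and nondecreasing, and*
$$0\le\overline v-v(\theta)\le LD/\sqrt\theta,\qquad 0\le v(\theta)-\underline v\le LD\sqrt\theta.$$
*If $z^\star$ is a local $\theta$-equilibrium, and $\mathcal X,\mathcal Y$ are the balls of radii $\delta,\theta\delta$ about $x^\star,y^\star$, then $v(\theta)=f(z^\star)$ for all small $\delta$. For a global $\theta$-equilibrium, this holds for every $\delta$.*

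So $v$ interpolates between the maximin and minimax values. At a strict linearly stable point, $\gamma$-GDA computes the exact value of the local game with speed ratio $\sqrt\gamma$, even against opponents who plan ahead and use the whole history.

A global minimax point is a pair $(x^\star,y^\star)$ in which $x^\star$ minimizes $\phi$ and $y^\star$ maximizes $f(x^\star,\cdot)$. Jin et al. (2020, Proposition 21) showed that it need not be local minimax. The function $v$ gives this distinction an operational meaning.

**Theorem 14.** *Suppose that $\phi$ has a unique minimizer $x^\star$ and that $f(x^\star,\cdot)$ has finitely many maximizers.*

1. *If no global minimax point is a local minimax point, then $v(\theta)<\overline v$ for every $\theta$.*
2. *If $f$ is $C^2$ and some global minimax point is an interior strict local minimax point, then $v(\theta)=\overline v$ for all large $\theta$.*

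For their example $0.2xy-\cos y$ on $[-1,1]\times[-2\pi,2\pi]$, the gap $\overline v-v(\theta)$ is of order $\theta^{-1/2}$ as $\theta\to\infty$ (Appendix D). The rate in Theorem 13 is therefore optimal.

## 5 Conclusions

A step-size ratio $\gamma$ corresponds to a speed ratio $\sqrt\gamma$, and hence to the response radius $h(\delta)=\sqrt\gamma\,\delta$. With this correspondence, every strict linearly stable point of GDA and its standard simultaneous variants is an equilibrium that both players can enforce. Local minimax points describe the end of the scale at which only one player responds. We have not treated attractors that fail the hypotheses of Theorem 10. In particular, we do not know whether asymptotic stability alone implies equilibrium when $f$ is real analytic.

## A Proofs for Section 3.1

**Normalization.** The substitution $x\mapsto\sqrt\gamma\,x$ turns $\gamma$-GDA into $1$-GDA and $\theta$-responses into $(\theta/\sqrt\gamma)$-responses. It preserves adjointness. In statements about a fixed $\gamma$, we may therefore assume $\gamma=1$, $z^\star=0$ and $f(0)=0$. Put
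$$S=\mathrm{diag}(I,-I),\qquad q(z)=z^\top Sz=\|x\|^2-\|y\|^2.$$
Then $G_1=-S\nabla f$. When $f$ is $C^2$, put $H=\nabla^2f(0)$ and $M=SH=-J_1$.

A subspace on which $q$ is positive definite meets $\{x=0\}$ trivially, so it has dimension at most $d_1$. If its dimension is $d_1$, it is a graph $\{(x,Rx)\}$ with $\|R\|<1$. The symmetric statement holds for negative definite subspaces.

**Proof of Theorem 3.** Clearly 2 implies 1.

*3 implies 2.* The matrix $M$ has no eigenvalue in $(-\infty,0]$. Its principal square root $N$ is therefore real and has spectrum in the open right half-plane. By Lyapunov's theorem there is $P\succ0$ with $PN+N^\top P\succ0$. Let $W=SPN$. For $z\ne0$,
$$z^\top SWz=z^\top PNz>0,\qquad z^\top HWz=(N^2z)^\top PNz=(Nz)^\top PN(Nz)>0.$$
Hence both $q(z)$ and $z^\top Hz$ strictly increase along every nonzero solution of $\dot z=Wz$. No such solution is constant or periodic, so $W$ has no eigenvalue on the imaginary axis.

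Thus $\mathbb R^d=E_+\oplus E_-$, where solutions in $E_+$ tend to $0$ as $t\to-\infty$, and those in $E_-$ tend to $0$ as $t\to+\infty$. Both forms are then positive definite on $E_+$ and negative definite on $E_-$. The dimension bounds force $\dim E_+=d_1$ and $\dim E_-=d_2$. So $E_+$ and $E_-$ are the graphs of linear contractions $\rho$ and $\sigma$. Taylor's theorem gives (2) with quadratic margins.

*1 implies 3.* Suppose that $J_1w=\lambda w$ for some $\lambda\ge0$ and a real unit vector $w=(w_x,w_y)$. Then $Hw=-\lambda Sw$. Since $\|\nabla f(z)\|=O(\|z\|)$, replacing $\rho$ by $(1-\epsilon)\rho$ changes $f(x,\rho(x))$ by $O(\epsilon\|x\|^2)$. After reducing the margin $c$, we may therefore assume that $\rho$ is $(1-\epsilon)$-Lipschitz for some $\epsilon>0$.

For $s>0$, the contraction $x\mapsto\sigma(\rho(x)-sw_y)+sw_x$ has a fixed point $x$, and $\|x\|\le2s/\epsilon$. Set
$$y=\rho(x)-sw_y,\qquad a=(x,\rho(x)),\qquad b=(\sigma(y),y).$$
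Then $a-b=sw$, both points are $O(s)$, and $q(a)\ge0\ge q(b)$. For small $s$, strictness gives
$$f(a)-f(b)\ge c(\|x\|^2+\|y\|^2)\ge\tfrac c2(\|a\|^2+\|b\|^2)\ge\tfrac c4s^2.$$
On the other hand,
$$f(a)-f(b)=\tfrac12(a-b)^\top H(a+b)+o(s^2)=-\tfrac\lambda2\big(q(a)-q(b)\big)+o(s^2)\le o(s^2).$$
This is a contradiction. ∎

**Proof of Corollary 4.** If $\theta_1<\theta<\theta_2$ with $\theta_1,\theta_2\in\Theta$, take $\rho$ from $\theta_1$ and $\sigma$ from $\theta_2$. This shows $\theta\in\Theta$. Openness follows from condition 3 of Theorem 3.

Suppose that $\Theta$ is unbounded. By Theorem 3, the Hessian is negative definite on the graphs of linear maps $\sigma$ of arbitrarily small norm, so $B\preceq0$. If $B$ is nonsingular, then $B\prec0$. In that case $x^\top(A-CB^{-1}C^\top)x$ is the maximum over $y$ of the Hessian form at $(x,y)$. It is positive for $x\ne0$, because the form is positive on the graph of a linear $\rho$.

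Conversely, at a strict local minimax point, take $\sigma$ constant and $\rho$ affine with slope $-B^{-1}C^\top$. These work for all large $\theta$. Exchanging the players gives the last claim. ∎

## B Proofs for Section 3.2

**Proof of Theorem 5.** Suppose that $T^\top ST=S$, and let $H'=T^\top HT$ have diagonal blocks $A'$ and $B'$. Since $T^{-1}=ST^\top S$, we have
$$M':=T^{-1}MT=SH',\qquad M'+M'^\top=2\,\mathrm{diag}(A',-B').\tag{4}$$

*3 implies 1.* By (4), $M$ is similar to a matrix with positive definite symmetric part. Its eigenvalues therefore have positive real part.

*1 implies 3.* By Lyapunov's theorem, the convex cone
$$\mathcal L=\{P\succ0:\ PM+M^\top P\succ0\}$$
is nonempty. Define $P^\sharp=SP^{-1}S$. If $P\in\mathcal L$, then $MP^{-1}+P^{-1}M^\top\succ0$. Conjugating by $S$ and using $SMS=M^\top$ shows that $P^\sharp\in\mathcal L$.

We now construct a fixed point of $\sharp$. Take $P\in\mathcal L$ and put $W=SP$. This matrix is similar to $P^{1/2}SP^{1/2}$, so it is diagonalizable with real nonzero eigenvalues. Since $P=SW$ and $P^\sharp=SW^{-1}$,
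$$P_0:=\frac2\pi\int_0^\infty(P+t^2P^\sharp)^\sharp\,dt=\frac2\pi\int_0^\infty SW(W^2+t^2I)^{-1}\,dt=S\,\mathrm{sign}(W).$$
The integrand lies in $\mathcal L$ for every $t$, so $P_0\in\mathcal L$. Also $(SP_0)^2=I$, which means $SP_0^{-1}S=P_0$.

Let $T=P_0^{-1/2}$. Taking positive square roots gives $STS=T^{-1}$, and hence $T^\top ST=S$. Finally,
$$M'+M'^\top=T(P_0M+M^\top P_0)T\succ0.$$
By (4), $A'\succ0$ and $B'\prec0$.

*3 implies 2.* Both $q$ and $H$ are positive definite on $T(\mathbb R^{d_1}\times\{0\})$. This subspace is thus $\{(x,Rx)\}$ with $\|R\|<1$. Its $S$-orthogonal complement is $\{(R^\top y,y)\}$. That complement equals $T(\{0\}\times\mathbb R^{d_2})$, on which $H$ is negative definite. Taylor's theorem gives statement 2.

*2 implies 3.* By strictness, $H$ is positive definite on $\{(x,Rx)\}$ and negative definite on $\{(R^\top y,y)\}$. The matrix
$$T=\begin{pmatrix}I&R^\top\\R&I\end{pmatrix}\begin{pmatrix}(I-R^\top R)^{-1/2}&0\\0&(I-RR^\top)^{-1/2}\end{pmatrix}$$
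satisfies $T^\top ST=S$ and maps the two coordinate subspaces onto these graphs. ∎

**Proof of Corollary 7.** Take $y'=\rho(x)$ in (1), with $\rho$ from Theorem 5. The first inequality of (1) says exactly that $y^\star$ is a local maximum. ∎

**Proof of Proposition 8.** Normalize $\gamma=1$. For $\theta<1$, choose $k\in(\theta,1)$ and $0<\epsilon<(k-\theta)^2$, and let
$$f(x,y)=\epsilon x^2-(y-kx)^2.$$
The origin is a strict local minimax point. It is stable because $\mathrm{tr}\,J_1=2(k^2-1-\epsilon)<0$ and $\det J_1=4\epsilon>0$. However, $f(x,y)<0$ whenever $x\ne0$ and $|y|\le\theta|x|$. For $\theta>1$, exchange the players. ∎

**Proof of Theorem 9.** The Jacobian of the $k$-step method at $z^\star$ is $p(J_\gamma)$, where
$$p(s)=1+\eta_ks+\eta_k\eta_{k-1}s^2+\dots+\eta_k\cdots\eta_1s^k.$$
These are exactly the nonconstant polynomials with $p(0)=1$ and all coefficients positive. If $J_\gamma$ has an eigenvalue $\lambda\ge0$, then $p(\lambda)\ge1$, so the point is not strict linearly stable.

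Otherwise $p_0(s)=\det(I-sJ_\gamma^{-1})$ is positive on $[0,\infty)$. A theorem of Pólya (1928) states that, for such a real polynomial, all coefficients of $p(s)=(1+s)^np_0(s)$ are positive once $n$ is large. Here $p(0)=1$, and $p(J_\gamma)=0$ by the Cayley–Hamilton theorem. Theorem 3 now gives the equivalence.

For (3), each eigenvalue $\lambda$ of $J_\gamma$ contributes the roots of
$$\zeta^2-\zeta-\eta\lambda\zeta-(\alpha\lambda+\beta)(\zeta-1)$$
to the spectrum of the update. If $\lambda\ge0$, this monic real polynomial equals $-\eta\lambda\le0$ at $\zeta=1$. It then has a root $\zeta\ge1$, and Theorem 3 applies again. ∎

## C Proofs for Section 3.3

**Proof of Theorem 10.** Under a linear substitution $z=\Lambda\tilde z$, the map $\tilde z\mapsto\Lambda^\top m(\Lambda\tilde z)$ inherits all the hypotheses. We may therefore use the normalization of Appendix A. We construct $\rho$. Exchanging the players and negating $f$ leaves the GDA field unchanged, and gives $\sigma$.

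Consider the auxiliary equation $\dot z=-Sm(z)$. Its solutions exist for all time because $m$ is Lipschitz. For any two solutions $z,z'$,
$$\frac{d}{dt}f(z)=\langle m(z),G_1(z)\rangle,\qquad \frac{d}{dt}q(z-z')=-2\langle m(z)-m(z'),z-z'\rangle\le0.\tag{5}$$

*Step 1: Lipschitz graphs.* Fix $T>0$. For $u\in\mathbb R^{d_1}$, let $z_u=(x_u,y_u)$ be the solution with $z_u(T)=(u,0)$. By (5),
$$\|x_u(0)-x_{u'}(0)\|^2\ge\|y_u(0)-y_{u'}(0)\|^2+\|u-u'\|^2.$$
The continuous map $u\mapsto x_u(0)$ does not decrease distances, so it is injective and has closed image. Its image is open by invariance of domain, so it is a bijection of $\mathbb R^{d_1}$. Hence the points $z_u(0)$ form the graph of a $1$-Lipschitz map $\rho_T$. Since $m(0)=0$, we have $\rho_T(0)=0$. By the Arzelà–Ascoli theorem, $\rho_T$ converges pointwise along some sequence $T\to\infty$ to a $1$-Lipschitz map $\rho$.

*Step 2: solutions from the graph approach $K$.* Let $g(z)=\langle m(z),z\rangle$. This function is continuous, vanishes on $K$, and is positive elsewhere. Monotonicity gives $g(\lambda z)\ge\lambda g(z)$ for $\lambda\ge1$. It follows that $g$ is bounded away from zero outside any neighborhood of $K$.

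Fix $x$, and let $z(t)$ start at $(x,\rho_T(x))$. Apply (5) with $z'\equiv0$ and use $q(z(T))\ge0$ to get
$$2\int_0^Tg(z(t))\,dt=q(z(0))-q(z(T))\le\|x\|^2.\tag{6}$$
So some point $\zeta_T$ of this trajectory, at a time in $[0,T]$, has $g(\zeta_T)\le\|x\|^2/(2T)$. Therefore $\mathrm{dist}(\zeta_T,K)\to0$ as $T\to\infty$.

*Step 3: the payoff.* In part 1, (5) shows that $f$ is nonincreasing along the trajectory. Thus $f(x,\rho_T(x))\ge f(\zeta_T)$. Letting $T\to\infty$ gives $f(x,\rho(x))\ge\min_Kf$.

In part 2, suppose that $\langle m,G_1\rangle\le0$ on the closed ball of radius $r$. By compactness, $g\ge c\|m\|$ on the shell $r/2\le\|z\|\le r$ for some $c>0$. Since $\|\dot z\|=\|m(z)\|$, crossing this shell contributes at least $cr$ to the left side of (6). If $\|x\|<r/4$ and $\|x\|^2<cr$, the trajectory starts in the ball of radius $r/2$ and cannot cross the shell before time $T$. The argument for part 1 then applies to these $x$. ∎

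**Proof of Corollary 11.** Take $m(z)=z-z^\star-\nu G_1(z)$. This map is Lipschitz, vanishes at $z^\star$, and satisfies
$$\langle m(z)-m(z'),z-z'\rangle\ge(1-\nu\ell)\|z-z'\|^2.$$
The weak Minty condition is exactly $\langle m,G_1\rangle\le0$. Apply part 1 of Theorem 10 with $K=\{z^\star\}$.

For $f=-\frac\ell2(x^2+y^2)$, the origin satisfies the condition with $\nu=1/\ell$. It is a strict maximum of $f$, so no response $\rho$ satisfies (2). ∎

## D Proofs for Section 4

It suffices to describe strategies with zero delay. Postponing the resulting path by $\tau$ changes the payoff by at most $L\max(1,\theta)\tau$, which can be made arbitrarily small. The next lemma lets a player catch up with any path without extra speed.

**Lemma 15.** *Let $p$ be an $s$-Lipschitz path in a convex set of diameter at most $D$, and let $a$ be a point of that set. Then*
$$\tilde p(t)=e^{-st/D}a+(1-e^{-st/D})p(t)$$
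*is an $s$-Lipschitz path in the set, starts at $a$, and satisfies $\int_0^\infty\|\tilde p-p\|\,dt\le D^2/s$.*

*Proof.* Its speed is at most $\frac sDe^{-st/D}D+(1-e^{-st/D})s=s$ almost everywhere. Also $\|\tilde p(t)-p(t)\|\le De^{-st/D}$. ∎

We say that $\tilde p$ *follows $p$ from $a$*.

**Proof of Theorem 13.** *Existence.* Fix a reference point $(x_0,y_0)$ and an integer $n\ge1$. Consider a discrete game with $n^2$ rounds. In round $j$, the min-player picks $x_j\in\mathcal X$ within $1/n$ of $x_{j-1}$. The max-player then picks $y_j\in\mathcal Y$ within $\theta/n$ of $y_{j-1}$. The payoff is the mean of the $f(x_j,y_j)$. By backward induction this game has a value $v_n$, and each player has a pure strategy that is optimal to within $1/n$.

In the continuous game, the max-player splits time into blocks of length $n$. He proceeds as follows in each block, measuring time from its start.

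1. He forms the path $\tilde x$ that follows the observed path from $x_0$.
2. He feeds $x_j=\tilde x(j/n)$ to his discrete strategy, and obtains $y_j$ at time $j/n$.
3. He forms the piecewise linear path $\tilde y$ with $\tilde y(0)=y_0$ and $\tilde y((j+1)/n)=y_j$ for $j\ge0$.
4. He follows $\tilde y$ from his actual position.

On $[(j-1)/n,j/n]$ we have $\|\tilde x-x_j\|\le1/n$ and $\|\tilde y-y_j\|\le2\theta/n$. By Lemma 15, his mean payoff in each block is at least $v_n-c_0/n$, where
$$c_0=1+L(2+2\theta+D^2+D^2/\theta).$$
In the same way, the min-player secures $v_n+c_0/n$.

Playing two strategies against each other shows that any number secured by the max-player is at most any number secured by the min-player. Hence $v_n-c_0/n\le v_{n'}+c_0/n'$ for all $n,n'$. So $v_n$ converges, and its limit is the unique number that both players secure.

*Monotonicity and continuity.* Let $\theta<\theta'$. A max-player's strategy for speed $\theta$ is also one for speed $\theta'$, so $v(\theta)\le v(\theta')$. Conversely, shrink a path of speed $\theta'$ toward its starting point by the factor $\theta/\theta'$. This gives $v(\theta)\ge v(\theta')-LD(1-\theta/\theta')$.

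*Bounds.* By moving to a suitable point and staying there, the min-player secures $\overline v$ and the max-player secures $\underline v$. Next let the max-player use blocks of length $\tau$. In each block he runs straight to a best response to the opponent's position at the start of the block, and waits there. His mean payoff is at least
$$\overline v-\frac{L\tau}2-\frac{LD^2}{2\theta\tau}.$$
Taking $\tau=D/\sqrt\theta$ gives $v(\theta)\ge\overline v-LD/\sqrt\theta$. The remaining bound is symmetric.

*Equilibria.* On the stated balls, $\rho$ maps $\mathcal X$ into $\mathcal Y$ and $\sigma$ maps $\mathcal Y$ into $\mathcal X$. The max-player follows $\rho(x(t))$, and the min-player follows $\sigma(y(t))$. By (2) and Lemma 15, each secures $f(z^\star)$. ∎

**Proof of Theorem 14.** Normalize $\overline v=0$. All balls are taken inside $\mathcal X$ or $\mathcal Y$.

*Part 1.* Let $y_1,\dots,y_k$ be the maximizers of $f(x^\star,\cdot)$. Each pair $(x^\star,y_i)$ satisfies the first inequality of (1), so the second must fail for every admissible $h$. Hence there is a closed ball $U_i$ about $y_i$ such that $\max_{y\in U_i}f(x,y)<0$ for some points $x$ arbitrarily close to $x^\star$. Otherwise the smallest sufficient response radius would tend to zero with $\delta$.

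Shrink these balls so that their mutual distances are at least some $\Delta>0$, and let $U$ be their union. By compactness there is $c>0$ such that $f(x,y)\le-2c$ for all $y\notin U$ and all $x$ in a neighborhood of $x^\star$.

Fix $\theta$. Choose $\delta>0$ so that the $\delta$-ball about $x^\star$ lies in this neighborhood and $4L\delta^2\le c\Delta/\theta$. Choose points $x_i$ in that ball, and a number $0<\mu\le\min(c,L\delta)$, with $f(x_i,\cdot)\le-\mu$ on $U_i$ for all $i$.

The min-player first moves to $x^\star$, and we restart the clock when she arrives. From then on, her target is $x_i$, where $U_i$ is the ball her opponent visited most recently. She runs straight to the current target and waits there. Before any visit, she stays at $x^\star$. She never leaves the $\delta$-ball, so:

- $f+\mu\le-c$ while $y\notin U$;
- $f+\mu\le2L\delta$ while $y\in U$ and she is traveling;
- $f+\mu\le0$ at all other times.

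Suppose that her target is set or changed $n$ times in $[0,T]$. She then travels for a total time of at most $2\delta n$. Her opponent spends time at least $(n-1)\Delta/\theta$ outside $U$. Therefore
$$\int_0^T(f+\mu)\,dt\le4L\delta^2n-(n-1)\frac{c\Delta}\theta\le\frac{c\Delta}\theta,$$
and $v(\theta)\le-\mu<0$.

For $0.2xy-\cos y$, take $U_\pm=[\pm\pi-1,\pm\pi+1]$ and $x_\pm=\mp\delta$. For large $\theta$, we can choose $\delta$ proportional to $\theta^{-1/2}$ and $\mu$ proportional to $\delta$. Together with Theorem 13, this proves the rate stated in Section 4.

*Part 2.* As in the proof of Corollary 4, there are $r>0$ and an affine map $\rho$ with $\rho(x)\in\mathcal Y$ and $f(x,\rho(x))\ge0$ whenever $\|x-x^\star\|\le2r$. Since $x^\star$ is the unique minimizer of $\phi$, there is $c>0$ with $\phi(x)\ge2c$ whenever $\|x-x^\star\|\ge r$. Let $\tau=\min(r,c/L)$, and let $\theta$ exceed both the Lipschitz constant of $\rho$ and $2LD^2/(c\tau)$.

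Split time into blocks of length $\tau$. Call a block *near* if $\|x-x^\star\|\le r$ at its start, and *far* otherwise.

In a far block, the max-player follows the constant path at a best response to the initial position of $x$. By Lemma 15, he collects a total payoff of at least $c\tau-LD^2/\theta\ge LD^2/\theta$.

During a maximal run of consecutive near blocks, $x$ stays within $2r$ of $x^\star$, and he follows $\rho(x(t))$. His total payoff over any initial part of the run is at least $-LD^2/\theta$.

Every such run, except possibly the first, is immediately preceded by a far block. Hence $\int_0^Tf\,dt$ is bounded below uniformly in $T$. The max-player secures $0$, so $v(\theta)=\overline v$. ∎
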